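\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^\top}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ldeep}{\cL_{\mathrm{deep}}}

\title{Contrastive Surrogates Meet Back-Propagation:\\ A Short Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Zach derived a range of inference learning methods from three contrastive
  surrogates for deeply nested minimization, and concluded that each surrogate
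  reproduces back-propagation as its spacing parameters vanish. In this work
  we give a short proof of this result that never differentiates a minimizer.
  One comparison inequality encloses each surrogate between two loss values,
  and both values tend to the loss of the network. The spacing parameters may
  vanish at unrelated rates, and constraints may be weakly active. We make
  explicit one tacit hypothesis, boundedness of the minimizers, without which
  the result is false. With one further estimate we show that the weight
  updates also converge to the true gradient if no constraint is weakly
  active, and we describe their behavior in the remaining case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this work we revisit the question why \emph{inference learning} methods,
which find hidden activations by minimizing an energy, turn into error
back-propagation (BP) in a limit. A network with input $z_0$, parameters
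$\theta$ and loss $\ell$ is described by the nested program
\begin{align}
  \Ldeep(\theta) := \ell(z_L^*), \qquad
  z_k^* = \arg\min\nolimits_{z} E_k(z,z_{k-1}^*;\theta) \quad (k=1,\dotsc,L).
  \label{eq:deep}
\end{align}
Zach~\cite{zach} trades the nesting levels for penalty terms with positive
spacing parameters $\bbeta=(\beta_1,\dotsc,\beta_L)$. This produces the three
surrogates in Table~\ref{tab:bounds}. The main result, which ties them
together, is the identity \cite[Corollary~2]{zach}
\begin{align}
  \tfrac{d}{d\theta}\Ldeep(\theta)
  = \tfrac{\partial}{\partial\theta}\lim_{\bbeta\to0^+}\cL_{GC}^{\bbeta}(\theta)
  = \tfrac{\partial}{\partial\theta}\lim_{\bbeta\to0^+}\cL_{LC}^{\bbeta}(\theta)
  = \tfrac{\partial}{\partial\theta}\lim_{\bbeta\to0^+}\bar\cL_{LC}^{\bbeta}(\theta).
  \label{eq:main}
\end{align}
The argument in~\cite{zach} introduces slack variables, differentiates the
optimality conditions of one level with respect to $\beta$, identifies the
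result with a quadratic program, and repeats this for every level. To complete
it, one must also show that these derivatives exist and control the
interaction of the levels.

\begin{table}[t]
  \centering\small
  \begin{tabular}{lllcc}
    \toprule
    Surrogate & Expansion & Instances & Lower bound & Upper bound \\ \midrule
    $\cL_{GC}^{\bbeta}$ & Bottom-up & Contrastive Hebbian learning & $\ell(\hat z_L)$ & $\ell(\check z_L)$ \\[2pt]
    $\cL_{LC}^{\bbeta}$ & Top-down & Lifted networks & $\ell(\hat z_L)$ & $\ell(z_L^*)$ \\[2pt]
    $\bar\cL_{LC}^{\bbeta}$ & Linearized & BP, Fenchel BP & $\ell(z_L^*)+\sum_k c_k\tr(\bar z_k-z_k^*)$ & $\ell(z_L^*)$ \\
    \bottomrule
  \end{tabular}
  \caption{The surrogates of~\cite{zach} and the bounds supplied by
    Prop.~\ref{prop:compare}. The notation is explained in
    Section~\ref{sec:nested}. All six bounds tend to $\ell(z_L^*)$.}
  \label{tab:bounds}
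\end{table}

Our contribution is a proof of Eq.~\ref{eq:main} that needs none of these
steps. Each surrogate lies between the bounds in Table~\ref{tab:bounds}. Each
inferred activation nearly minimizes the energy of its own layer, so the
activations approach the forward pass and the bounds meet. For the first two
surrogates this uses only continuity, and the third needs one Taylor
expansion. The entire proof consists of
Props.~\ref{prop:compare}--\ref{prop:lin} and is given in
Appendix~\ref{app:main}. Eq.~\ref{eq:main} takes the limit before the
derivative, whereas a training algorithm differentiates first.
Section~\ref{sec:signals} treats that order as well. The two orders agree if
no constraint is weakly active, and otherwise they can differ.

For a single level, the comparison we use is the classical argument for
penalty methods~\cite{fiacco}. Its upper half appears
in~\cite[Prop.~3]{zach}, and the single-level limit is stated
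in~\cite{scellier23,kwon,paulus}. These are the closest precursors of our
proof; what we add is the passage through all levels at once. Convergence of
the updates for one level is shown in~\cite{domke,scellier17,kwon,paulus}, and
Kwon et al.~\cite{kwon} point out that constraints can obstruct the exchange
of limit and derivative. For deep networks there are arguments for particular
energies~\cite{xie,estellers}, expansions for smooth
energies~\cite{millidge}, and a block-by-block chaining of exact
$\beta$-derivatives~\cite{nest}. The estimate in Section~\ref{sec:layer}
belongs to classical sensitivity analysis~\cite{jittorntrum,robinson}. We
prove it directly, using Robinson's idea of straightening the constraints.

\section{Bounds for Bilevel Surrogates}
\label{sec:bilevel}

All three surrogates are built from the following quantity.
\begin{definition}
  Let $h:\mathbb{R}^n\to\mathbb{R}$ and
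  $F:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ with $F\not\equiv\infty$. Let
  the \emph{free} solution $\check z$ minimize $F$, and let the \emph{clamped}
  solution $\hat z$ minimize $h+F$. The \emph{contrast} of $h$ and $F$ is
  \begin{align}
    S(h,F) := \min\,(h+F)-\min F.
  \end{align}
\end{definition}
The bilevel surrogate of~\cite{zach} is $S(\ell,E/\beta)$. We need two
elementary facts. The first bounds the contrast in terms of $h$ alone, so that
large weights inside $F$ do no harm.
\begin{proposition}
  \label{prop:compare}
  We have $h(\hat z)\le S(h,F)\le h(\check z)$ and
  $F(\hat z)-F(\check z)\le h(\check z)-h(\hat z)$.
\end{proposition}
The second says that near-minimizers converge.
\begin{proposition}
  \label{prop:near}
  Let $e$ be continuous, let $C$ be closed, and let $z^*$ be the only
  minimizer of $e(\cdot,y^*)$ on $C$. If $y^n\to y^*$, and $z^n\in C$ is a
  bounded sequence with $e(z^n,y^n)\le e(z^*,y^n)+o(1)$, then $z^n\to z^*$.
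\end{proposition}
The proofs of these and of the later propositions are collected in the
appendix.

\section{Limits of Deeply Nested Surrogates}
\label{sec:nested}

We now turn to Eq.~\ref{eq:deep}. Let $E_k(z,y;\theta)$ equal
$e_k(z,y;\theta)$ for $z$ in $C_k:=\{z:g_k(z)\ge0\}$ and $\infty$ otherwise,
where $g_k$ is a vector of finitely many constraints. The parameter $\theta$
ranges over an open set and is usually omitted. For each $\theta$ and $k$ we
assume the following.
\begin{itemize}
\item[(A1)] The loss $\ell$ is differentiable and bounded below, $e_k$ and
  $g_k$ are continuous, and $E_k(\cdot,y)$ has a unique minimizer $f_k(y)$.
\item[(A2)] Near $(z_k^*,z_{k-1}^*)$ the functions $e_k$ and $g_k$ are $C^2$
  in the activations. There is a multiplier $\lambda_k\ge0$ with
  $\lambda_k\tr g_k(z_k^*)=0$ such that the Lagrangian
  $\Lambda_k:=e_k-\lambda_k\tr g_k$ has $\nabla_z\Lambda_k=0$ and a positive
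  definite Hessian $A_k:=\nabla_z^2\Lambda_k$ at this point.
\item[(A3)] The minimizers $\hat z,\check z,\bar z$ defined below exist for
  small $\bbeta$ and stay bounded as $\bbeta\to0^+$.
\end{itemize}
(A1) and (A2) express the hypotheses of~\cite[Prop.~2 and Section~3]{zach} for
layers with an input. Any constraint qualification supplies $\lambda_k$. We
allow \emph{weakly active} constraints, i.e.\ active ones whose multiplier is
zero. Limits are taken along an arbitrary sequence $\bbeta\to0^+$, with an
arbitrary choice of minimizers.

\begin{remark}
  (A3) is tacit in~\cite{zach}, where the minimizers are even taken to be
  differentiable at $\beta=0^+$. Appendix~\ref{app:bounded} shows that
  Eq.~\ref{eq:main} is false without it, and derives it from a growth
  condition satisfied by the ReLU energies of~\cite{zach}. It is also
  automatic if all minimizations are confined to fixed closed balls containing
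  the forward pass, and the proofs for this section then apply unchanged.
\end{remark}

\subsection{Bottom-Up Surrogate}

With $\pi_k:=\beta_k\cdots\beta_L$, the global contrastive objective is
\begin{align}
  \cL_{GC}^{\bbeta} := S\big(\ell(z_L),\cE^{\bbeta}\big), \qquad
  \cE^{\bbeta}(z) := \sum\nolimits_{k=1}^L \tfrac{1}{\pi_k}E_k(z_k,z_{k-1}).
\end{align}
Let $\hat z$ and $\check z$ be its clamped and free solutions. Relative to
$E_k$, the only other term containing $z_k$ has the small weight $\beta_k$.
Every layer is therefore a near-minimizer.
\begin{proposition}
  \label{prop:gc}
  Under (A1) and (A3), $\hat z\to z^*$, $\check z\to z^*$ and
  $\cL_{GC}^{\bbeta}\to\Ldeep$.
\end{proposition}

\subsection{Top-Down Surrogate}

Put $\check E_k(y):=\min_z E_k(z,y)$ and
$\tilde E_k(z,y):=E_k(z,y)-\check E_k(y)\ge0$. The local contrastive objective
is
\begin{align}
  \cL_{LC}^{\bbeta} := \min\nolimits_z\big\{\ell(z_L)+\tilde\cE^{\bbeta}(z)\big\}, \qquad
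  \tilde\cE^{\bbeta}(z) := \sum\nolimits_{k=1}^L \tfrac{1}{\beta_k}\tilde E_k(z_k,z_{k-1}).
\end{align}
We again call a minimizer $\hat z$. The energy $\tilde\cE^{\bbeta}$ is
non-negative and vanishes at $z^*$, so $\cL_{LC}^{\bbeta}$ is a contrast whose
free solution is the forward pass.
\begin{proposition}
  \label{prop:lc}
  Under (A1) and (A3), $\hat z\to z^*$ and $\cL_{LC}^{\bbeta}\to\Ldeep$.
\end{proposition}

\subsection{Linearized Surrogate}

The last surrogate is computed in a backward pass. Starting from
$c_L:=\ell'(z_L^*)$, define for $k=L,\dotsc,1$
\begin{align}
  \bar z_k &\in \arg\min\nolimits_z \big\{c_k\tr z+\tfrac{1}{\beta_k}E_k(z,z_{k-1}^*)\big\}, \nonumber\\
  c_{k-1} &:= \tfrac{1}{\beta_k}\big(\nabla_y e_k(\bar z_k,z_{k-1}^*)-\nabla_y e_k(z_k^*,z_{k-1}^*)\big).
  \label{eq:backward}
\end{align}
Grouped by layers, the linearized local contrastive objective
reads\footnote{This is the expression derived in the proof of
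  \cite[Prop.~7]{zach} and used there for Fenchel BP. In the statement of that
  proposition, the first term of $\bar E_k$ is to be evaluated at $z_{k-1}^*$.}
\begin{align}
  \bar\cL_{LC}^{\bbeta} := \ell(z_L^*)+\sum\nolimits_{k=1}^L S_k, \qquad
  S_k := c_k\tr(\bar z_k-z_k^*)+\tfrac{1}{\beta_k}\tilde E_k(\bar z_k,z_{k-1}^*).
\end{align}
Here $S_k$ is the contrast of $c_k\tr(\,\cdot-z_k^*)$ and
$E_k(\cdot,z_{k-1}^*)/\beta_k$.
\begin{proposition}
  \label{prop:lin}
  Under (A1)--(A3), all $c_k$ are bounded, $\bar z\to z^*$ and
  $\bar\cL_{LC}^{\bbeta}\to\Ldeep$.
\end{proposition}
The four functions differentiated in Eq.~\ref{eq:main} are thus one and the
same, and the identity is proved.

\section{Limits of the Learning Signals}
\label{sec:signals}

This section goes beyond Eq.~\ref{eq:main} and differentiates before taking
the limit. We collect the arguments of a layer in $x=(y,\theta)$, put
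$x_k^*:=(z_{k-1}^*,\theta)$, and assume in addition:
\begin{itemize}
\item[(A4)] The loss $\ell$ is $C^1$. The regularity of $e_k$ in (A1) and (A2)
  holds jointly in $(z,x)$, and $f_k$ is bounded near $x_k^*$. The constraints
  active at $z_k^*$ have linearly independent gradients (LICQ).
\end{itemize}

\subsection{A Single Layer}
\label{sec:layer}

We drop the index $k$ and the constraints that are inactive at $z^*$. Let
$B:=g'(z^*)$, with rows $B_i$, and let $M:=\partial_x\nabla_z e(z^*,x^*)$.
Define
\begin{align}
  Q(s) := \arg\min\nolimits_u \tfrac12 u\tr Au+s\tr u
  \quad\text{s.t. } Bu\ge0,\;\; B_iu=0 \text{ whenever }\lambda_i>0.
  \label{eq:QP}
\end{align}
For an index set $I\supseteq\{i:\lambda_i>0\}$, the same objective is
minimized over the subspace $\{u:B_iu=0\;\forall i\in I\}$ by $-P_Is$. Here
$P_I=N(N\tr AN)^{-1}N\tr$ for a basis matrix $N$ of the subspace, and $P_I=0$
if the subspace is trivial. Let $\cP$ be the convex hull of these symmetric
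matrices. It has a single element if no constraint is weakly active.

We call $(z,x,p)$ \emph{stationary} if $z$ is a Karush--Kuhn--Tucker (KKT)
point for minimizing $e(z,x)+p\tr z$ over $C$, and we call $p$ the
\emph{tilt}.
\begin{proposition}
  \label{prop:layer}
  Assume (A2) and (A4). Let two stationary triples $(z^\pm,x^\pm,p^\pm)$ tend
  to $(z^*,x^*,0)$, and write $\delta z:=z^+-z^-$ etc. Then
  \begin{align}
    \delta z = -P(M\delta x+\delta p)+o(\norm{\delta x}+\norm{\delta p})
  \end{align}
  for some $P\in\cP$ depending on the triples. If
  $(z^-,x^-,p^-)=(z^*,x^*,0)$, then the leading term can be replaced by
  $Q(M\delta x+\delta p)$.
\end{proposition}
For $L=1$, the choice $\delta x=0$ and $\delta p=\beta\ell'(\hat z)$ gives
$\frac{d\hat z}{d\beta}\big|_{\beta=0^+}=Q(\ell'(z^*))$. This is the formula
of \cite[Prop.~2]{zach}, now including the existence of the derivative.

\subsection{Error Back-Propagation}

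In layer $k$, each method contrasts two pairs $(z_k^\pm,y_k^\pm)$ with a
weight $1/\eps_k$:
\begin{center}
  \begin{tabular}{lcccc}
    \toprule
    & $(z_k^+,y_k^+)$ & $(z_k^-,y_k^-)$ & $\eps_k$ & $c_L$ \\ \midrule
    Bottom-up & $(\hat z_k,\hat z_{k-1})$ & $(\check z_k,\check z_{k-1})$ & $\pi_k$ & $\ell'(\hat z_L)$ \\
    Top-down & $(\hat z_k,\hat z_{k-1})$ & $(f_k(\hat z_{k-1}),\hat z_{k-1})$ & $\beta_k$ & $\ell'(\hat z_L)$ \\
    Linearized & $(\bar z_k,z_{k-1}^*)$ & $(z_k^*,z_{k-1}^*)$ & $\beta_k$ & $\ell'(z_L^*)$ \\
    \bottomrule
  \end{tabular}
\end{center}
With $x_k^\pm:=(y_k^\pm,\theta)$, the \emph{learning signal} is
$G:=\sum_kG_k$, where
\begin{align}
  (c_{k-1},G_k) := \tfrac{1}{\eps_k}\big(\nabla_x e_k(z_k^+,x_k^+)-\nabla_x e_k(z_k^-,x_k^-)\big).
  \label{eq:signal}
\end{align}
For the first two methods $G$ is the $\theta$-gradient of the surrogate with
the minimizers held fixed. For the third it is the update prescribed
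in~\cite[Remark~2]{zach}.
\begin{proposition}
  \label{prop:signal}
  Under (A1)--(A4), each of the three methods has bounded $c_k$ and satisfies
  \begin{align}
    c_L=\ell'(z_L^*)+o(1), \qquad (c_{k-1},G_k) = (-P_kM_k)\tr c_k+o(1)
    \label{eq:BP}
  \end{align}
  for some $P_k\in\cP_k$ depending on $\bbeta$. Moreover:
  \begin{itemize}
  \item[(i)] If no constraint is weakly active, then $-P_kM_k$ is the Jacobian
    of $f_k$ at $x_k^*$, and $G\to\nabla\Ldeep(\theta)$.
  \item[(ii)] For the linearized method $G$ always converges. Its limit is
    given by the one-sided recursion $(c_{k-1},G_k)=M_k\tr Q_k(c_k)$.
  \end{itemize}
\end{proposition}
For a ReLU layer, $e=\frac12\norm{z-Wy}^2$ on $z\ge0$, the matrices in $\cP$
are diagonal. An entry is $1$ for a positive pre-activation, $0$ for a
negative one, and lies in $[0,1]$ for a zero one. Eq.~\ref{eq:BP} is then BP
with a choice of slope at each kink. The restriction in (i) cannot be dropped,
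even if $\Ldeep$ is smooth.

\begin{example}[Two ReLU units]
  \label{ex:kink}
  Let $L=1$, $z=(a,b)\ge0$, $e=\frac12(a-\theta)^2+\frac12(b-\theta)^2$ and
  $\ell=\frac12(a-b+1)^2$. Then $\Ldeep\equiv\frac12$, so every term in
  Eq.~\ref{eq:main} is zero. At $\theta=0$ we find
  $\hat z=(0,\beta/(1+\beta))$ and $\bar z=(0,\beta)$. Hence $G\to-1$ for all
  three methods.
\end{example}

\section{Discussion}

Props.~\ref{prop:gc}--\ref{prop:lin} give the main result of~\cite{zach} in
the following form.
\begin{corollary}
  Under (A1)--(A3), and regardless of the relative rates of the $\beta_k$,
  \begin{align}
    \Ldeep = \lim_{\bbeta\to0^+}\cL_{GC}^{\bbeta}
    = \lim_{\bbeta\to0^+}\cL_{LC}^{\bbeta}
    = \lim_{\bbeta\to0^+}\bar\cL_{LC}^{\bbeta}
  \end{align}
  as functions of $\theta$. In particular, Eq.~\ref{eq:main} holds for
  gradients and for one-sided directional derivatives: if one of its four
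  terms exists, then all exist and are equal.
\end{corollary}
The equivalence of the three limits with BP is therefore a fact about optimal
values, and the distinction between weakly and strongly active constraints
plays no role in it. The quadratic program becomes relevant only when the
derivative is taken first. In that order, Prop.~\ref{prop:signal} confirms
that small spacing parameters yield approximate BP, and that the linearized
method extends BP by one-sided derivatives. Example~\ref{ex:kink} shows that
this extension need not return a gradient of $\Ldeep$.

\appendix

\section{Proofs}

\subsection{The Main Result}
\label{app:main}

\begin{proof}[Proof of Prop.~\ref{prop:compare}]
  Optimality of $\check z$ and of $\hat z$ gives
  $h(\hat z)+F(\check z)\le h(\hat z)+F(\hat z)\le h(\check z)+F(\check z)$.
  Both claims follow by subtracting $F(\check z)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:near}]
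  Every accumulation point $z$ of the bounded sequence lies in $C$ and
  satisfies $e(z,y^*)\le e(z^*,y^*)$. Hence $z=z^*$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:gc}]
  Let $z$ be $\hat z$ or $\check z$. Replacing the block $z_k$ by $z_k^*$
  cannot decrease the objective that $z$ minimizes. After multiplication by
  $\pi_k$ this says
  \begin{align}
    e_k(z_k,z_{k-1}) \le e_k(z_k^*,z_{k-1})
    +\beta_k\big[e_{k+1}(z_{k+1},z_k^*)-e_{k+1}(z_{k+1},z_k)\big],
    \label{eq:block}
  \end{align}
  where for $k=L$ the bracket is $\ell(z_L^*)-\ell(z_L)$ or $0$, respectively.
  The bracket is bounded by (A3). Prop.~\ref{prop:near} thus gives
  $z_k\to z_k^*$ for $k=1,\dotsc,L$ in turn. Finally,
  $\ell(\hat z_L)\le\cL_{GC}^{\bbeta}\le\ell(\check z_L)$ by
  Prop.~\ref{prop:compare}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lc}]
  Prop.~\ref{prop:compare} gives
  $\ell(\hat z_L)\le\cL_{LC}^{\bbeta}\le\ell(z_L^*)$ and
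  $\tilde\cE^{\bbeta}(\hat z)\le\ell(z_L^*)-\inf\ell$. All terms of
  $\tilde\cE^{\bbeta}$ are non-negative, so
  \begin{align}
    e_k(\hat z_k,\hat z_{k-1})-e_k(z_k^*,\hat z_{k-1})
    \le \tilde E_k(\hat z_k,\hat z_{k-1}) \le \beta_k\big(\ell(z_L^*)-\inf\ell\big).
    \label{eq:gap}
  \end{align}
  By Prop.~\ref{prop:near}, $\hat z_k\to z_k^*$ for $k=1,\dotsc,L$ in turn.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lin}]
  We proceed downwards from $k=L$, where $c_L$ is constant. Suppose that $c_k$
  is bounded, and put $d:=\bar z_k-z_k^*$. Prop.~\ref{prop:compare} gives
  $c_k\tr d\le S_k\le0$ and
  \begin{align}
    e_k(\bar z_k,z_{k-1}^*)-e_k(z_k^*,z_{k-1}^*) \le \beta_k\norm{c_k}\norm{d}.
    \label{eq:lingap}
  \end{align}
  Hence $d\to0$ by Prop.~\ref{prop:near}, and $S_k\to0$. Since
  $\lambda_k\tr g_k(\bar z_k)\ge0=\lambda_k\tr g_k(z_k^*)$, the left side of
  Eq.~\ref{eq:lingap} is at least the corresponding increment of $\Lambda_k$,
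  which is $\frac12d\tr A_kd+o(\norm{d}^2)$. Therefore $d=O(\beta_k)$. As
  $\nabla_ye_k$ is locally Lipschitz, Eq.~\ref{eq:backward} shows that
  $c_{k-1}$ is bounded.
\end{proof}

\subsection{The Learning Signals}

\begin{proof}[Proof of Prop.~\ref{prop:layer}]
  By LICQ there is a matrix $R$ such that $BR$ is the identity. Put
  \begin{align}
    w(z) &:= z-z^*+R\big(g(z)-B(z-z^*)\big), \nonumber\\
    s(z,x,p) &:= w'(z)^{-\top}\big(\nabla_z\Lambda(z,x)+p\big)-Aw(z).
  \end{align}
  Then $g=Bw$. Both maps are $C^1$ near $(z^*,x^*,0)$ and vanish at this
  point, where their differentials are $dw=dz$ and $ds=M\,dx+dp$.

  A stationary triple satisfies $\nabla_ze+p=g'(z)\tr\mu$ with $\mu\ge0$,
  $g(z)\ge0$ and $\mu_ig_i(z)=0$. Since $g'=Bw'$, this equation is equivalent
  to
  \begin{align}
    Aw+s = B\tr(\mu-\lambda).
  \end{align}
  The left side tends to zero, so $\mu\to\lambda$. If $\lambda_i>0$, then
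  eventually $\mu_i>0$ and hence $B_iw=0$. If $\lambda_i=0$, then $B_iw$ and
  $\mu_i-\lambda_i$ are non-negative with zero product. These are the KKT
  conditions of the convex program in Eq.~\ref{eq:QP}. Thus $w=Q(s)$ holds
  exactly for both triples.

  The map $Q$ is Lipschitz, since it projects $-A^{-1}s$ onto a closed convex
  cone in the norm induced by $A$. Also $Q(s)=-P_Is$ for
  $I=\{i:B_iQ(s)=0\}$. Hence $Q$ is piecewise affine on the segment from $s^-$
  to $s^+$, and summing over the pieces gives $\delta w=-P\,\delta s$ with
  $P\in\cP$. We insert
  \begin{align}
    \delta w=\delta z+o(\norm{\delta z}), \qquad
    \delta s=M\delta x+\delta p+o(\norm{\delta z}+\norm{\delta x}+\norm{\delta p}).
  \end{align}
  This gives first $\delta z=O(\norm{\delta x}+\norm{\delta p})$ and then the
  claim. If the second triple is $(z^*,x^*,0)$, then $\delta w=Q(\delta s)$,
  and the same substitution applies because $Q$ is Lipschitz.
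\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:signal}]
  The map $f_k$ is continuous near $x_k^*$ by Prop.~\ref{prop:near}. Together
  with Props.~\ref{prop:gc}--\ref{prop:lin} this gives
  $(z_k^\pm,x_k^\pm)\to(z_k^*,x_k^*)$ and $c_L\to\ell'(z_L^*)$. Near
  $z_{k-1}^*$ we also have Danskin's formula~\cite{danskin},
  $\nabla\check E_k(y)=\nabla_ye_k(f_k(y),y)$. Indeed,
  Prop.~\ref{prop:compare} with $F=E_k(\cdot,y)$ and
  $h=e_k(\cdot,y+v)-e_k(\cdot,y)$ encloses $\check E_k(y+v)-\check E_k(y)$
  between two terms of the form $\nabla_ye_k(f_k(y),y)\tr v+o(\norm{v})$.

  We use the KKT theorem: a local minimizer of a $C^1$ program at which LICQ
  holds is a KKT point~\cite[Theorem~12.1]{nocedal}. LICQ persists near
  $z_k^*$, so optimality in the block $z_k$ makes $(z_k^\pm,x_k^\pm,p_k^\pm)$
  stationary with the following tilts. For the bottom-up method and $k<L$ they
  are $p_k^\pm=\beta_k\nabla_ye_{k+1}(z_{k+1}^\pm,z_k^\pm)$. In all other
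  cases they are $p_k^+=\beta_kc_k$ and $p_k^-=0$, where the top-down case
  uses Danskin's formula. In every case $\delta p_k=\eps_kc_k$. Whenever
  $p_k^\pm\to0$, Prop.~\ref{prop:layer} and a first-order expansion of
  Eq.~\ref{eq:signal} therefore yield
  \begin{align}
    \delta z_k &= O(\eps_k\norm{c_k}+\norm{\delta x_k}), \label{eq:dz}\\
    (c_{k-1},G_k) &= -M_k\tr P_kc_k+o(\norm{c_k})+O(\norm{\delta x_k}/\eps_k). \label{eq:dc}
  \end{align}

  For the top-down and linearized methods $\delta x_k=0$. If $c_k$ is bounded,
  then $p_k^\pm\to0$, and Eq.~\ref{eq:dc} shows that $c_{k-1}$ is bounded.
  Downward induction gives Eq.~\ref{eq:BP}, since $P_k$ is symmetric.

  For the bottom-up method all tilts tend to zero. Here $\delta x_1=0$, and
  for $k>1$ we have $\norm{\delta x_k}=\norm{\delta z_{k-1}}$ and
  $\eps_{k-1}=\beta_{k-1}\eps_k$. Let $\gamma:=\max_{1\le k\le L}\norm{c_k}$.
  Upward induction in Eq.~\ref{eq:dz} gives $\delta z_k=O(\eps_k\gamma)$, so
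  both error terms in Eq.~\ref{eq:dc} are $o(\gamma)$. Unrolling
  Eq.~\ref{eq:dc} from $k=L$ gives $\gamma=O(1)+o(\gamma)$. Thus $\gamma$ is
  bounded, and Eq.~\ref{eq:BP} follows.

  For (i), $\cP_k$ has a single element $P_k$. Prop.~\ref{prop:layer}, applied
  to $(f_k(x),x,0)$ and $(z_k^*,x_k^*,0)$, shows that $f_k$ has the Jacobian
  $-P_kM_k$ at $x_k^*$. The limit of Eq.~\ref{eq:BP} is then the chain rule
  for $\Ldeep$. For (ii), the last claim of Prop.~\ref{prop:layer} and the
  positive homogeneity of $Q_k$ give $\delta z_k/\beta_k=Q_k(c_k)+o(1)$. Hence
  $(c_{k-1},G_k)=M_k\tr Q_k(c_k)+o(1)$, and the claim follows from the
  continuity of $Q_k$.
\end{proof}

\section{Boundedness of the Minimizers}
\label{app:bounded}

We first show that (A1) and (A2) alone do not imply Eq.~\ref{eq:main}.
\begin{example}[Escaping minimizer]
  Take $L=1$, no constraints, $\theta>0$, and
  \begin{align}
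    \ell(z)=\frac{z}{1+z^2}, \qquad e(z;\theta)=\frac{(z-\theta)^2}{1+(z-\theta)^4}.
  \end{align}
  (A1) and (A2) hold with $z^*=\theta$ and $A=2$. The function $\ell+e/\beta$
  is non-negative for $z\ge0$ and tends to zero from below as $z\to-\infty$,
  so it attains a negative minimum. On any fixed interval $[-r,0]$ it is
  positive for small $\beta$. Hence $\hat z\to-\infty$, and
  $\ell(\hat z)\le\cL_{GC}^{\beta}=\cL_{LC}^{\beta}<0$ shows that both
  surrogates tend to zero for every $\theta>0$. But
  $\Ldeep(\theta)=\theta/(1+\theta^2)$ is not constant.
\end{example}

A growth condition rules out this behavior. It is satisfied by the ReLU
energies $\frac12\norm{z-Wy}^2$ and $\frac12\norm{z}^2-z\tr Wy$ on $z\ge0$,
and by the penalizer $\frac12\norm{z-\sigma(Wy)}^2$ for any Lipschitz
activation $\sigma$.
\begin{proposition}
  Assume (A1) and (A2). Suppose that there are $\nu,K>0$, locally uniform in
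  $\theta$, such that
  \begin{align}
    \nu\norm{z}^2-K(1+\norm{y}^2) \le e_k(z,y) \le K(1+\norm{z}^2+\norm{y}^2)
  \end{align}
  for all $k$, all $y$ and all $z\in C_k$. Then (A3) holds, and each $f_k$ is
  locally bounded.
\end{proposition}
\begin{proof}
  We write $K'$ for constants independent of $\bbeta$. For $z_k\in C_k$ and
  $r\ge0$ the hypothesis gives
  \begin{align}
    e_k(z_k,y)\le e_k(z_k^*,y)+r \quad\Longrightarrow\quad \norm{z_k}^2\le K'(1+\norm{y}^2+r).
    \label{eq:growth}
  \end{align}
  The case $r=0$ shows that $f_k$ is locally bounded.

  In the bottom-up case, $\cE^{\bbeta}(z)$ is at least
  $\sum_k(\nu-K\beta_k)\norm{z_k}^2/\pi_k$ up to a term independent of $z$.
  Both minima therefore exist for small $\bbeta$. By Eq.~\ref{eq:block}, each
  minimizer $z$ satisfies the premise of Eq.~\ref{eq:growth} with $y=z_{k-1}$
  and $r=K'\beta_k(1+\norm{z}^2)$. Induction over $k$ gives
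  $\norm{z}^2\le K'(1+\norm{z}^2\max_k\beta_k)$, so $z$ is bounded.

  In the top-down case, every point with objective value at most $\ell(z_L^*)$
  satisfies Eq.~\ref{eq:gap}. By Eq.~\ref{eq:growth} these points, which
  include $z^*$, are uniformly bounded. The objective is lower semicontinuous,
  because $\check E_k$ is an infimum of continuous functions. Hence the
  minimum is attained.

  In the linearized case each subproblem is coercive. Eq.~\ref{eq:lingap} and
  Eq.~\ref{eq:growth} show that $\bar z_k$ is bounded whenever $c_k$ is. The
  induction step in the proof of Prop.~\ref{prop:lin} then bounds $c_{k-1}$.
\end{proof}

\end{document}
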